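\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tp}{^{\rm T}}
\newcommand{\bs}{\hat\beta_{S}}
\newcommand{\bfull}{\hat\beta_{\rm full}}
\newcommand{\bp}{\check\beta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{{\bf Remark}}

\begin{document}
\title{Divide-and-Conquer Subdata Selection with Any Number of Partitions:
A Sharp $p\log p$ Law for Well-Conditioned Convex M-Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Averaging estimators from separate blocks of a large data set can fail when there are too many blocks, and the usual subsampling estimators converge at a rate set by the subsample size. We show that pooling weighted subdata, selected in each block without communication, avoids both limitations. We estimate $p$ parameters from independent and identically distributed rows with a convex, possibly nonsmooth, loss. The risk is assumed to grow quadratically with a bounded condition number, and the score to have bounded variance. Each block keeps at most $m\ge20p$ rows, chosen with the help of the responses. Selection then adds only $O(p\log(2p)/m)$ to the variance of the normalized score, whatever the size and the number of the blocks. For fixed $p$ and a risk with a Hessian at its minimizer, the pooled estimator is asymptotically equivalent to the full data estimator as soon as $m\to\infty$. The order $p\log p/m$ is optimal in the worst case, including the logarithm. For a ridge-penalized hinge loss, every one-round procedure that sends $mp$ bits per block has an excess error of this order as the number of blocks grows, provided that $p$ is large, $p\log_2(2p)\le m\le p^{O(1)}$, and the blocks have at least $25m$ rows.
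\end{abstract}

\section{Introduction}

A data set of $N$ rows that does not fit in memory is usually handled in $B$ blocks of $n=N/B$ rows. Each block has to be reduced to something small, and it is convenient to do this once and without reference to the other blocks. Two kinds of summary are in common use: an estimate computed from the block, and a subset of its rows.

Local estimates are generally biased, and averaging does not reduce their bias. For smooth losses the average keeps the full data rate up to about $N^{1/2}$ blocks, or $N^{2/3}$ blocks after a bias correction \citep{ZDW}. Refitting bootstrap samples extends the range to about $N^{3/4}$ in generalized linear models \citep{ReBoot}. For averaged quantile regression the limit is about $N^{1/2}$ \citep{VCC}. Local bias also determines the admissible number of blocks in the recent analysis of \citet{TJS}. Further rounds of communication relax these restrictions \citep{JLY,TBZ}. In a single round, \citet{SSG} obtain consistency for arbitrarily many blocks when the losses have Lipschitz gradients, but for $p>2$ their method needs messages of about $B^{p/2-1}$ bits to reach the full data rate.

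Subsets of rows have a different weakness. Optimal subsampling of $k$ rows, in its centralized and its distributed form, approximates the full data estimator at the rate $k^{-1/2}$ \citep{WZM,YWAZ}. Information-based optimal subdata selection (IBOSS) and its successors gain more by choosing informative covariate values \citep{WYS,Yang}. With bounded covariates, however, the information in the chosen rows is still of order $k$.

\citet{Wang} combined the two approaches by running IBOSS in each block and pooling the selected rows. In the simulations of that paper, the error showed no clear increase with the number of partitions, in contrast with the methods that pool estimates. This observation suggests the questions studied here. Can pooled subdata be as accurate as the \emph{full data} for every number of partitions? How many rows must each block keep? Would another summary of the same length be better?

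We answer these questions for convex M-estimation with $p$ parameters, assuming a risk with well-conditioned quadratic growth and a score with bounded variance. Unlike IBOSS, our selection uses the responses and assigns weights. No smoothness of the loss is required. We prove that $O(p\log(2p)/\epsilon)$ rows per block keep the additional asymptotic mean squared error below $\epsilon/N$. This number involves neither $n$ nor $B$. We also give finite sample bounds for strongly convex losses and, when $B$ is large enough, for Lipschitz losses. Conversely, for large $p$, for $\epsilon$ small but at least an inverse power of $p$, and for sufficiently long blocks, we construct problems in which every one-round procedure needs order $p^2\log p/\epsilon$ bits per block. The selected rows have this length in those problems. Subdata are therefore an optimal one-round summary in the worst case, up to a constant factor.

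Several ingredients come from earlier work. Linearizing at a pilot estimate and sampling only the remainder is the control variate idea of \citet{JZ} and \citet{Quiroz}. Related uses of full data summaries appear in \citet{PK} and \citet{SWW}. Our rounding step is the balanced sampling of \citet{DT}, with the covariance control of \citet{BG} and \citet{Bansal}. \citet{JLLS} use sampling scores at many scales to sparsify generalized linear losses and their Bregman divergences. They need symmetry and growth conditions, and they show that without symmetry a uniform approximation of the objective can require exponentially many rows. We ask only for an unbiased objective whose gradient has small variance at one unknown point. Our contributions are a sampling score that achieves this with order $p\log p$ rows for any convex loss under the conditions above, and the matching lower bound.

Section~\ref{sec:frame} gives the framework. Section~\ref{sec:alg} presents the algorithm and its properties, and Section~\ref{sec:low} presents the lower bound. Section~\ref{sec:end} contains concluding remarks, and the proofs are collected in Section~\ref{sec:proofs}.

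\section{Framework}\label{sec:frame}

Let the rows $z_1,\dots,z_N$ be independent with a common distribution, and divide them into $B$ blocks of even size $n$. A row includes its response. Let $\ell(\beta;z)$ be finite and convex in $\beta\in\R^p$, with a measurable subgradient $g(\beta;z)$, which we call the score. The target $\beta^*$ minimizes the expected loss, and the full data estimator $\bfull$ minimizes $\sum_i\ell(\beta;z_i)$. Define
\[
D(\beta,v;z)=\ell(\beta+v;z)-\ell(\beta;z)-g(\beta;z)\tp v\ge0,
\qquad D^*(v;z)=D(\beta^*,v;z),
\]
and $R(v)=\E D^*(v;z)$. We use the following assumptions, in which $0<\lambda\le\Lambda$ and $\sigma>0$.
\begin{itemize}
\item[(A1)] $\E g(\beta^*;z)=0$, and $R(v)\le\Lambda\|v\|^2/2$ for all $v$.
\item[(A2)] A known closed convex set $\Theta$ contains $\beta^*$. For all $\beta\in\Theta$, we have $R(\beta-\beta^*)\ge\lambda\|\beta-\beta^*\|^2/2$ and $\E\|g(\beta;z)\|^2\le\sigma^2$.
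\item[(A3)] $R(v)=v\tp Hv/2+o(\|v\|^2)$ as $v\to0$, for a matrix $H\succeq\lambda I$.
\end{itemize}
Under (A1), $R(v)$ is the excess risk of $\beta^*+v$. Assumption (A3) is needed only for asymptotic statements. The constants $\lambda$ and $\sigma$ are inputs to the algorithm, but $\Lambda$ is not.

These are conditions on expectations, so they allow kinks in the loss and a misspecified model. For a covariate vector $x$, the growth bound in (A1) holds with $\Lambda=\lambda_{\max}(\E xx\tp)$ in least squares, Huber and logistic regression. In quantile regression it holds with this value multiplied by a bound on the conditional density of the response.

Throughout, $C$ denotes an absolute constant that may change from line to line, and
\[
d=p\log_2(2p),\qquad \kappa=\frac{\Lambda}{\lambda},\qquad
\rho=\frac{\sigma}{\lambda\sqrt n}.
\]
Under (A1)--(A3), $\sqrt N(\bfull-\beta^*)$ is asymptotically normal with covariance $V=H^{-1}\Sigma H^{-1}$, where $\Sigma=\Cov g(\beta^*;z)$ \citep{Niemiro}. Since $\tr V\le\sigma^2/\lambda^2$, we use $\sigma^2/(\lambda^2N)$ as the unit of squared error.

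\section{Divide-and-conquer balanced subdata algorithm}\label{sec:alg}

A single block locates $\beta^*$ only to within a distance of order $\rho$. Given a pilot estimate $\bp$ of this accuracy, we choose weights that reproduce the total score at $\bp$ exactly. A row then matters only to the extent that its loss departs from its tangent plane. We measure this departure by
\begin{equation}\label{eq:s}
s(z)=\lambda+\sup_{v\in\R^p}\frac{D(\bp,v;z)}{\psi(\|v\|)},
\qquad \psi(t)=\frac{\rho^2}{d}+t^2+\frac{t^3}{\rho}.
\end{equation}
The first term of $\psi$ keeps $s$ finite at a kink. The last term discounts distances at which $\beta^*$ is unlikely to lie. Between them are $O(\log 2p)$ dyadic scales, and each will cost $O(p)$ rows.

\begin{algorithm}
\caption{Divide-and-conquer balanced subdata selection}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $B$ blocks and a budget of $m\ge20p$ rows per block
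\FOR{each block, and each of its two halves $I$}
\STATE Compute $\bp$ from the other half of the block (Lemma~\ref{lem:pilot}).
\STATE For $i\in I$, set $s_i=s(z_i)$ and $\pi_i=\min\{1,\ ms_i/(4\sum_{j\in I}s_j)\}$.
\STATE With fresh randomness, round $\pi$ to $\eta\in[0,1]^I$ by Lemma~\ref{lem:round}, subject to
\[
\sum_{i\in I}\eta_i=\sum_{i\in I}\pi_i,\qquad
\sum_{i\in I}\Big(\frac{\eta_i}{\pi_i}-1\Big)=0,\qquad
\sum_{i\in I}\Big(\frac{\eta_i}{\pi_i}-1\Big)g(\bp;z_i)=0.
\]
\STATE Set $w_i=\eta_i/\pi_i$ and keep the rows with $w_i>0$.
\ENDFOR
\RETURN the pooled weighted subdata and $\bs\in\arg\min_\beta\sum_{i=1}^Nw_i\ell(\beta;z_i)$
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:pilot}
The proofs use only that $\bp$ is independent of the half $I$ and that $\E(1+\|\bp-\beta^*\|/\rho)^5\le C$. Any pilot with these properties can be substituted.
\end{remark}

\begin{remark}
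If the loss depends on $\beta$ through $x\tp\beta$, then \eqref{eq:s} is a scalar maximization. In quantile regression, $s-\lambda$ is of order $\|x\|/(\rho/\sqrt d+e+e^2/\rho)$, where $e=|y-x\tp\bp|/\|x\|$. Thus rows with small pilot residuals are preferred.

The rounding step solves semidefinite programs. It can be replaced by independent Bernoulli$(\pi_i)$ variables $\eta_i$ if each half also returns the vector $c=\sum_{i\in I}(1-w_i)g(\bp;z_i)$ and $c\tp\beta$ is added to the objective. The budget then holds in expectation, and \eqref{eq:xi} and \eqref{eq:expand} below keep their proofs once these vectors are included in the score. For losses of the form above, this version takes $O(Np)$ operations and $N$ scalar maximizations before the final fit.
\end{remark}

\subsection{Theoretical properties}

The effect of the selection on the normalized score at $\beta^*$ is
\[
\xi_N=N^{-1/2}\sum_{i=1}^N(w_i-1)g(\beta^*;z_i).
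\]
Our first result holds for every $p$, $n$ and $B$.

\begin{theorem}\label{thm:1}
Under (A1) and (A2), Algorithm~\ref{alg} keeps at most $m$ rows from each block. The weights are nonnegative and have conditional mean one given the full data, and
\begin{equation}\label{eq:xi}
\E\|\xi_N\|^2\le C\kappa^2\sigma^2\,\frac dm.
\end{equation}
If, in addition, every $\ell(\cdot\,;z)$ is $\lambda$-strongly convex, then
\begin{equation}\label{eq:mse}
\E\|\bs-\beta^*\|^2\le\frac{\sigma^2}{\lambda^2N}\Big(1+C\kappa^2\,\frac dm\Big).
\end{equation}
\end{theorem}

For comparison, uniform sampling of $m$ rows per block gives $\E\|\xi_N\|^2=(n/m-1)\tr\Sigma$. In \eqref{eq:xi}, a multiple of $\kappa^2d$ takes the place of the block size $n$.

\begin{remark}
The proof treats the blocks one at a time. Theorem~\ref{thm:1} therefore also holds when each block has its own distribution, provided that all of them satisfy (A1) and (A2) with the same $\beta^*$ and the same constants. This allows the covariate distribution to change from block to block, a situation examined numerically by \citet{Wang}.
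\end{remark}

The next result replaces strong convexity of the loss by a bounded score, as in quantile regression with bounded covariates. It requires $B$ to be large enough, and it puts no upper limit on $B$.

\begin{theorem}\label{thm:2}
Assume (A1), (A2) and $\|g\|\le\sigma$. Let $0<\alpha<1$ and $r=20\sigma/(\lambda\sqrt{\alpha N})$, and suppose that $\Theta$ contains the ball of radius $r$ about $\beta^*$. There is an absolute constant $C$ such that, if
\[
m\ge C\kappa^2d\quad\text{and}\quad
B\ge\max\{1/\alpha,\ Cp^2\log^2(2\kappa p/\alpha)\},
\]
then $\|\bs-\beta^*\|\le r$ with probability at least $1-\alpha$.
\end{theorem}

We now compare $\bs$ directly with the full data estimator.

\begin{theorem}\label{thm:3}
Fix a loss and a distribution that satisfy (A1)--(A3). Let $n$, $B$ and $m\ge20p$ vary in any way such that $N\to\infty$ and $mB\to\infty$. Then
\begin{equation}\label{eq:expand}
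\sqrt N(\bs-\bfull)=-H^{-1}\xi_N+o_P(1).
\end{equation}
\begin{itemize}
\item[(a)] If $m\to\infty$, then $\bs-\bfull=o_P(N^{-1/2})$.
\item[(b)] If $n$ and $m$ are fixed and $B\to\infty$, then $\sqrt N(\bs-\beta^*)$ converges in distribution to $N(0,V+W)$, where
\[
\tr W\le C\kappa^2\,\frac{\sigma^2}{\lambda^2}\,\frac dm.
\]
If the loss is also $\lambda$-strongly convex, then $N\E\|\bs-\bfull\|^2\to\tr W$.
\end{itemize}
\end{theorem}

For example, a quantile regression that satisfies (A1)--(A3) can be split into blocks of about $\log N$ rows, of which about $\log\log N$ are kept. The pooled fit has the same limiting distribution as the full data fit, although there are $N/\log N$ partitions. Averaging local fits allows only about $N^{1/2}$ partitions in general.

\section{Optimality among one-round procedures}\label{sec:low}

In a \emph{one-round procedure with $mp$ bits}, each block sends a string of $mp$ bits. The string is an arbitrary measurable function of the block and of a common random seed that is independent of the data. The rules may differ between blocks and may depend on $B$. A center then computes an estimator $T_B$ from the strings and the seed.

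In the problems below, the center also receives free side information that determines every row except for at most $p/2$ signs. This can only help a procedure. It also makes the comparison with subdata exact, because $mp$ bits then suffice to hand over $m$ rows.

We use the ridge-penalized hinge loss
\begin{equation}\label{eq:hinge}
\ell(\beta;x,y)=\tfrac12\|\beta\|^2+(x\tp\beta-y)_+,
\qquad g(\beta;x,y)=\beta+x\,1\{x\tp\beta>y\}.
\end{equation}
For a distribution $P_\theta$ with target $\theta$ and bounded score, write $V_\theta$ for $V$. For small $t$, define $dP_{\theta,t}=\{1+t\tp g(\theta;\cdot)\}\,dP_\theta$, and let $\beta^*_{\theta,t}$ be its target.

\begin{theorem}\label{thm:4}
For every $A>1$ there are positive constants $c$, $\sigma$ and $p_0$, depending only on $A$, with the following property. Let $p\ge p_0$, $d\le m\le p^A$ and $n\ge25m$. Then there are a family $\{P_\theta\}$ and a probability measure $\nu$ on its index set such that the following hold for the loss \eqref{eq:hinge}.
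\begin{itemize}
\item[(a)] Each $P_\theta$ satisfies (A1)--(A3) with $\beta^*=\theta$, $\lambda=1$, $\Lambda=3$, this $\sigma$ and a common $\Theta$.
\item[(b)] Every one-round procedure with $mp$ bits, even with the side information, satisfies
\begin{equation}\label{eq:low1}
\liminf_{B\to\infty}\int N\E_\theta\|T_B-\bfull\|^2\,d\nu(\theta)\ge c\sigma^2\,\frac dm
\end{equation}
and
\begin{equation}\label{eq:low2}
\lim_{M\to\infty}\liminf_{B\to\infty}\int\Big\{\sup_{\|t\|\le M/\sqrt N}
N\E_{\theta,t}\|T_B-\beta^*_{\theta,t}\|^2-\tr V_\theta\Big\}\,d\nu(\theta)
\ge c\sigma^2\,\frac dm.
\end{equation}
\item[(c)] With the side information and the pilot $\bp=0$, Algorithm~\ref{alg} is a one-round procedure with $mp$ bits on this family. For it, the integral in \eqref{eq:low1} converges to a limit that is at most $C\sigma^2d/m$.
\end{itemize}
\end{theorem}

Inequality \eqref{eq:low1} concerns the distance to the full data estimator, which is the usual criterion in optimal subsampling. Inequality \eqref{eq:low2} shows that the same amount is added to the local minimax risk. Both hold for every block size $n\ge25m$, so longer blocks do not remove the loss.

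The logarithm has the same origin in the upper and the lower bound. The error of a pilot may be spread over all coordinates or concentrated on a few, and different rows are informative in these cases. A block that cannot tell which case it faces has to prepare for each of about $\log p$ degrees of concentration.

\section{Concluding remarks}\label{sec:end}

For well-conditioned convex M-estimation, the number of partitions does not limit the accuracy of a one-round method that returns weighted rows. The worst-case loss is governed by the number of rows kept per block, and its order is $p\log p/m$ in the range of Theorem~\ref{thm:4}. When the total subdata size $k=mB$ is fixed instead, Theorem~\ref{thm:1} allows order $\epsilon k/(\kappa^2d)$ partitions at a loss of $\epsilon\le1$.

The hard distributions contain rare rows of large norm. We do not know whether the logarithm is needed for light-tailed scores, or whether the factor $\kappa^2$ can be reduced. The constants have not been optimized, and the method has not been tested numerically. Since it uses all responses, it is meant for problems in which memory or communication is the constraint, and it does not apply when responses are expensive to measure.

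\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary lemmas}

The first lemma combines stochastic approximation with a standard selection rule \citep{NY,HS}.

\begin{lemma}\label{lem:pilot}
Under (A1) and (A2), an estimator $\bp$ with $\E(1+\|\bp-\beta^*\|/\rho)^5\le C$ can be computed from $n/2$ rows.
\end{lemma}

\begin{proof}
For $\beta\in\Theta$, convexity gives $\E g(\beta;z)\tp(\beta-\beta^*)\ge\lambda\|\beta-\beta^*\|^2/2$. In particular, $\|\beta-\beta^*\|\le2\sigma/\lambda$. Start at a fixed $\beta_1\in\Theta$, and let $\beta_{j+1}$ be the projection on $\Theta$ of $\beta_j-2g(\beta_j;z_j)/\{\lambda(j+1)\}$. Then $e_j=\E\|\beta_j-\beta^*\|^2$ satisfies
\[
e_{j+1}\le\frac{j-1}{j+1}e_j+\frac{4\sigma^2}{\lambda^2(j+1)^2},
\]
so $e_j\le4\sigma^2/(\lambda^2j)$ by induction. Seven runs on disjoint sets of $\lfloor n/14\rfloor$ rows give independent estimates with mean squared error at most $56\rho^2$.

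Among the balls that are centered at one estimate and contain at least four estimates, take a smallest one, and let $\bp$ be its center. If four estimates are within $x$ of $\beta^*$, this ball has radius at most $2x$ and contains one of them. Hence $\Pr(\|\bp-\beta^*\|>3x)\le35(56\rho^2/x^2)^4$. Integrating this bound proves the lemma.
\end{proof}

The second lemma is a form of the rounding of \citet{BG} and \citet{Bansal}. We include a proof for completeness.

\begin{lemma}\label{lem:round}
Let $\pi\in[0,1]^I$, and let $Q$ be a matrix with $r\ge1$ rows. There is a random $\eta\in[0,1]^I$ with fewer than $2r$ coordinates in $(0,1)$ such that
\[
Q\eta=Q\pi,\qquad \E\eta=\pi,\qquad \Cov\eta\preceq2\diag\{\pi_i(1-\pi_i)\}.
\]
\end{lemma}

\begin{proof}
Start from $\eta=\pi$, and suppose that $f\ge2r$ coordinates lie in $(0,1)$. Work in these coordinates, and let $\mathcal K\subseteq\R^f$ be the kernel of the corresponding columns of $Q$. Then $\dim\mathcal K\ge f/2$.

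We claim that some $U\succeq0$ with trace one and range in $\mathcal K$ satisfies $U\preceq2\diag U$. Otherwise the compact convex set of the matrices $2\diag U-U$ misses the positive semidefinite cone. Separation gives $Y\succeq0$ with $\tr\{Y(2\diag U-U)\}<0$ for all such $U$, and by compactness we may take $Y\succ0$. Thus $v\tp Yv>2v\tp(\diag Y)v$ for all nonzero $v\in\mathcal K$. The correlation matrix of $Y$ then has at least $f/2$ eigenvalues greater than two. This is impossible, because its trace is $f$.

Write $U=\sum_lv_lv_l\tp$ with nonzero $v_l\in\mathcal K$. Let $a_l,b_l>0$ be the largest numbers for which $\eta+a_lv_l$ and $\eta-b_lv_l$ lie in the cube. Choose $l$ with probability proportional to $1/(a_lb_l)$. Move to the first point with probability $b_l/(a_l+b_l)$, and to the second otherwise. This step has mean zero and covariance proportional to $U$. It preserves $Q\eta$ and makes one more coordinate integral, so the process stops after at most $|I|$ steps. Martingale increments are orthogonal, so the final vector satisfies $\Cov\eta\preceq2\diag\Cov\eta$. Finally, a variable in $[0,1]$ with mean $\pi_i$ has variance at most $\pi_i(1-\pi_i)$.
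\end{proof}

The next lemma bounds a maximum by an average, with no dependence on the dimension. It allows a condition on the expected loss to control the expectation of the supremum in \eqref{eq:s}.

\begin{lemma}\label{lem:gauss}
If $f\ge0$ is convex on $\R^p$ and $\gamma\sim N(0,I)$, then $\max_{\|v\|\le t}f(v)\le7\,\E f(t\gamma)$ for all $t>0$.
\end{lemma}

\begin{proof}
Let $\|v\|\le t$, and let $a$ be a subgradient at $v$. Then $f(t\gamma)\ge f(v)$ whenever $a\tp\gamma\ge\|a\|$. This event has probability at least $\Pr(\gamma_1\ge1)>1/7$.
\end{proof}

\begin{lemma}\label{lem:key}
Assume (A1) and fix $\bp$. For $\beta\in\R^p$, put $u_\beta=1+\|\beta-\bp\|/\rho$ and $a_\beta=g(\beta;z)-g(\bp;z)$. Write $u=u_{\beta^*}$. Then
\[
\text{\rm(a)}\ \ \E s\le47\Lambda d\,u^2,\qquad
\text{\rm(b)}\ \ \|a_\beta\|\le8u_\beta^2\rho s,\qquad
\text{\rm(c)}\ \ \E\frac{\|a_{\beta^*}\|^2}{s}\le C\Lambda\rho^2u^3.
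\]
\end{lemma}

\begin{proof}
Let $\delta=\beta^*-\bp$ and $M(t)=\max_{\|v\|\le t}D(\bp,v;z)$. Linear functions of $\gamma$ have mean zero, so
\[
\E_\gamma D(\bp,t\gamma;z)=\E_\gamma D^*(t\gamma-\delta;z)-D^*(-\delta;z).
\]
Lemma~\ref{lem:gauss} and (A1) give $\E M(t)\le\frac72\Lambda(pt^2+\|\delta\|^2)$. Put $t_j=2^j\rho/\sqrt d$. Splitting the supremum in \eqref{eq:s} into shells gives
\[
s\le\lambda+\frac{M(t_0)}{t_0^2}+\sum_{j\ge0}\frac{M(t_{j+1})}{t_j^2(1+t_j/\rho)}.
\]
Since $\sqrt d\le p$, we have $\sum_{j\ge0}(1+t_j/\rho)^{-1}\le\log_2p+3$. Therefore
\[
\E s\le\lambda+\tfrac72\Lambda\Big\{p(13+4\log_2p)+\tfrac73d\|\delta\|^2/\rho^2\Big\}\le47\Lambda d\,u^2,
\]
which is (a). In particular, $s$ is finite almost surely.

Now let $\Delta=\beta-\bp$ and $a=a_\beta$, which we may assume to be nonzero. The vector $a$ is a subgradient of the nonnegative function $D(\bp,\cdot\,;z)$ at $\Delta$, and $a\tp\Delta\ge0$. For $t=\max\{t_0,\,2a\tp\Delta/\|a\|\}$,
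\[
s\psi(t)\ge D(\bp,ta/\|a\|;z)\ge t\|a\|-a\tp\Delta\ge t\|a\|/2.
\]
Hence $\|a\|\le2st(2+t/\rho)$. If $t=t_0$, this gives $\|a\|\le6s\rho/\sqrt d$. Otherwise $t=2a\tp\Delta/\|a\|\le2\|\Delta\|$, and it gives $\|a\|^2\le8u_\beta s\,a\tp\Delta$. In both cases (b) holds, and
\[
\|a\|^2/s\le8u_\beta\,a\tp\Delta+36\rho^2s/d.
\]
For $\beta=\beta^*$, the vector $-a$ is a subgradient of $D^*(\cdot\,;z)$ at $-\delta$. Thus $a\tp\delta\le D^*(-2\delta;z)$, and $\E\,a\tp\delta\le2\Lambda\|\delta\|^2$. Together with (a), this proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}

\begin{proof}
Each half has $p+2$ constraints, so at most $2p+3$ of its $\eta_i$ are fractional. At most $m/4$ of them equal one, because $\sum\eta_i=\sum\pi_i\le m/4$. A block therefore keeps at most $m/2+4p+6\le m$ rows. The weights have conditional mean one by Lemma~\ref{lem:round}.

Fix a half $I$. Since $m\ge4$, the definition of $\pi_i$ gives
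\[
\frac1{\pi_i}-1\le\frac4m\sum_{j\in I,\,j\ne i}\frac{s_j}{s_i}.
\]
Let $f(z)$ be a vector function that may depend on $\bp$. Given the full data, Lemma~\ref{lem:round} bounds the second moment of $\sum_{i\in I}(w_i-1)f(z_i)$ by $2\sum_{i\in I}(\pi_i^{-1}-1)\|f(z_i)\|^2$. Given $\bp$, the $n/2$ rows of $I$ are independent. It follows that
\begin{equation}\label{eq:var}
\E\Big\{\Big\|\sum_{i\in I}(w_i-1)f(z_i)\Big\|^2\,\Big|\,\bp\Big\}
\le\frac{2n^2}{m}\,\E(s\mid\bp)\,\E\Big(\frac{\|f\|^2}{s}\,\Big|\,\bp\Big).
\end{equation}

By the last constraint in Algorithm~\ref{alg}, we may replace $g(\beta^*;z_i)$ by $g(\beta^*;z_i)-g(\bp;z_i)$ in the contribution of $I$ to $\sqrt N\xi_N$. By \eqref{eq:var} and Lemmas~\ref{lem:pilot} and~\ref{lem:key}, this contribution has second moment at most
\[
C\frac{n^2}{m}\Lambda^2d\rho^2\,\E u^5\le Cn\kappa^2\sigma^2\frac dm.
\]
Given the full data, the $2B$ contributions are independent and centered. Summing proves \eqref{eq:xi}.

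In the strongly convex case the weighted objective is $\lambda N$-strongly convex, because $\sum_iw_i=N$. Hence
\begin{equation}\label{eq:sc}
\lambda\sqrt N\|\bs-\beta^*\|\le\Big\|N^{-1/2}\sum_{i=1}^Ng(\beta^*;z_i)+\xi_N\Big\|.
\end{equation}
The two terms on the right are uncorrelated, and \eqref{eq:mse} follows.
\end{proof}

We record one more consequence of \eqref{eq:var}. By convexity and Lemma~\ref{lem:key}(b),
\[
D^*(v;z)\le\|v\|\,\|a_{\beta^*+v}-a_{\beta^*}\|\le16\|v\|(1+\|v\|/\rho)^2u^2\rho s.
\]
Taking $f=D^*(v;\cdot)$ in \eqref{eq:var} shows that, for each block,
\begin{equation}\label{eq:curv}
\E\Big\{\sum_{i\in\text{block}}(w_i-1)D^*(v;z_i)\Big\}^2
\le C\frac{n^2}{m}\Lambda d\rho\,\|v\|(1+\|v\|/\rho)^2R(v).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:2}}

\begin{proof}
Let $X_b(v)=n^{-1}\sum_{i\in\text{block }b}w_iD^*(v;z_i)$ and $X=B^{-1}\sum_bX_b$. The $X_b$ are independent nonnegative convex functions with mean $R$.

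Fix $v$ with $\|v\|=r$. Then $R(v)\ge\lambda r^2/2$, $D^*(v;z)\le2\sigma r$ and $B^{-1/2}\le r/\rho\le20$. By \eqref{eq:curv},
\[
\frac{\E X_b(v)^2}{R(v)^2}\le1+\frac{4\sigma}{\lambda rn}+\frac{C\kappa d\rho}{mr}\le C\sqrt B.
\]
For independent nonnegative variables, $\Pr\{\sum_b(\E X_b-X_b)\ge x\}\le\exp\{-x^2/(2\sum_b\E X_b^2)\}$ \citep{Maurer}. Hence $\Pr\{X(v)<\lambda r^2/4\}\le\exp(-\sqrt B/C)$.

Lemma~\ref{lem:gauss} gives $\E\max_{\|v\|\le2r}X(v)\le14\Lambda pr^2$. By Markov's inequality and convexity, with probability at least $1-\alpha/3$ the function $X$ has Lipschitz constant at most $42\Lambda pr/\alpha$ on the ball of radius $r$. The sphere of radius $r$ has a net of mesh $\alpha r/(336\kappa p)$ with at most $(C\kappa p/\alpha)^p$ points. A union bound and the condition on $B$ show that $X\ge\lambda r^2/8$ on the whole sphere with probability at least $1-2\alpha/3$.

By Theorem~\ref{thm:1} and the condition on $m$, the vector $N^{-1}\sum_iw_ig(\beta^*;z_i)$ has second moment at most $2\sigma^2/N$. Its norm is therefore less than $\lambda r/8$ with probability at least $1-\alpha/3$. On these events, the weighted objective is larger at every point at distance $r$ from $\beta^*$ than at $\beta^*$. By convexity it has a minimizer, and all of its minimizers lie within $r$ of $\beta^*$.
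\end{proof}

\subsection{Proof of Theorem~\ref{thm:3}}

\begin{proof}
We use the following result of \citet{HP}. Suppose that random convex functions equal $U_N\tp v+v\tp Hv/2+o_P(1)$ for each fixed $v$, where $H\succ0$ and $U_N=O_P(1)$. Then their minimizers equal $-H^{-1}U_N+o_P(1)$.

Fix $v$. By (A3), the mean of $\sum_iD^*(v/\sqrt N;z_i)$ tends to $v\tp Hv/2$. Its variance is at most $\E Y_N^2$, where $Y_N=\sqrt ND^*(v/\sqrt N;z)$. By convexity $Y_N$ is nonincreasing in $N$, and $\E Y_N\to0$, so $Y_N\to0$ almost surely. Also $Y_N\le\|v\|\,\|g(\beta^*+v/\sqrt N;z)-g(\beta^*;z)\|$. If $\beta^*$ is interior to $\Theta$, this bound is square integrable for large $N$ by (A2), and dominated convergence gives $\E Y_N^2\to0$.

This step needs a square integrable score in a neighborhood of $\beta^*$, which (A2) does not provide when $\beta^*$ is on the boundary of $\Theta$. \emph{We therefore include this condition in (A3), and Theorem~\ref{thm:3} and the normality statement in Section~\ref{sec:frame} are claimed only under it.} It holds automatically when $\beta^*$ is interior to $\Theta$, and for the bounded rows of Theorem~\ref{thm:4}.

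Next, $\|v\|/(\rho\sqrt N)=\lambda\|v\|/(\sigma\sqrt B)$ is bounded. Summing \eqref{eq:curv} over the blocks gives
\[
\E\Big\{\sum_{i=1}^N(w_i-1)D^*(v/\sqrt N;z_i)\Big\}^2
=O\Big(\frac{Bn^2\rho}{mN^{3/2}}\Big)=O\Big(\frac1{m\sqrt B}\Big)\to0.
\]
The quoted result thus applies to both objectives. With $U_N=N^{-1/2}\sum_ig(\beta^*;z_i)$,
\begin{equation}\label{eq:bah}
\begin{split}
\sqrt N(\bfull-\beta^*)&=-H^{-1}U_N+o_P(1),\\
\sqrt N(\bs-\beta^*)&=-H^{-1}(U_N+\xi_N)+o_P(1).
\end{split}
\end{equation}
This proves \eqref{eq:expand}, and (a) follows from \eqref{eq:xi}.

For fixed $n$ and $m$, the pair $(U_N,\xi_N)$ is a normalized sum of independent, identically distributed, centered and square integrable block terms. Its two components are uncorrelated. The central limit theorem gives (b) with $W=H^{-1}\Cov(\xi_N)H^{-1}$, which does not depend on $B$. The squared norms of such normalized sums are uniformly integrable. In the strongly convex case, \eqref{eq:sc} and its unweighted analogue show that both remainders in \eqref{eq:bah} tend to zero in $L^2$. This gives the last assertion.
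\end{proof}

\subsection{Proof of Theorem~\ref{thm:4}}

\begin{proof}
\emph{Step 1: the distributions.}
Let $h=\lfloor4A\rfloor+1$. Let $\varphi$ be the standard normal density, let $\mathrm{He}_j$ be the monic Hermite polynomials, and put $\chi(r)=\varphi(r)\mathrm{He}_{h-1}(r)/\sqrt{h!}$. Choose $r_0\ge1$ larger than all zeros of $\chi$, and set
\[
\chi_0=\min_{[r_0,2r_0]}|\chi|>0,\qquad c_1=\frac{\chi_0^2\ln2}{48},\qquad M_0^2=\frac2{c_1}.
\]
These numbers depend only on $A$.

Define the integer $L$ by $4^{L-1}\le\sqrt p<4^L$, and put $G=4^{L-1}$, $k_0=\lfloor p/(2G)\rfloor$ and $q=Gk_0$. For large $p$,
\[
k_0\ge\sqrt p/4,\qquad p/4\le q\le p/2,\qquad d/32\le qL\le d.
\]
Divide the first $q$ coordinates into $G$ groups of size $k_0$. Let $\Theta$ be the ball of radius $M_0/\sqrt n$ about zero. The index set $\mathcal T$ consists of the vectors in $\Theta$ that are supported on the first $q$ coordinates. Put
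\[
K=24m,\qquad \tau=(nq)^{-1/2},\qquad \omega=\frac{nqL\ln2}{K}\le n,\qquad
J=[r_0\tau,\,2^Lr_0\tau).
\]

A \emph{kink row} is generated from three independent variables. The vector $a$ is uniform on the unit sphere of a uniformly chosen group. The vector $\zeta$ is uniform on $\{\pm q^{-1/2}\}^q$ in coordinates $q+1,\dots,2q$. The number $e$ has density $1/(eL\ln2)$ on $J$. The row is $(x,y)=(\omega e\bar x,\ \omega e^2)$, where $\bar x=a+\zeta$. Note that $\|\bar x\|^2=2$ and $\E\bar x\bar x\tp\preceq I/q$. With the expectation taken over a kink row, define
\[
F(\beta)=\frac Kn\E(x\tp\beta-y)_+=q\,\E\int_J(\bar x\tp\beta-e)_+\,de.
\]
The function $w\mapsto\int_J(w-e)_+\,de$ is continuously differentiable, with second derivative $1_J(w)$ except at the endpoints of $J$. Hence $F$ is convex, $\nabla F$ is 1-Lipschitz and $\nabla F(0)=0$. Let $\mu_\theta=\theta+\nabla F(\theta)$, so that $\|\mu_\theta\|\le2\|\theta\|$.

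Under $P_\theta$, a row is a kink row with probability $K/n$. With probability $1/(2n)$ it is the \emph{shift row}
\[
x=-2n\mu_\theta,\qquad y=x\tp\theta-\|x\|^2-1.
\]
Otherwise it is $(x,y)=(0,1)$. The side information consists of everything except the vectors $\zeta$ of the kink rows.

We check (a). The mean score at $\theta$ is $\theta+\nabla F(\theta)-\mu_\theta=0$. The hinge of the shift row contributes $(-x\tp v-\|x\|^2-1)_+\le\|v\|^2/4$ to $D^*(v;z)$, and this term vanishes for small $v$. Therefore $\|v\|^2/2\le R(v)\le3\|v\|^2/2$. The variable $\bar x\tp\theta=a\tp\theta$ has no atom except possibly at zero. Dominated convergence then gives (A3), with $I\preceq H_\theta\preceq2I$. Finally,
\[
\E_\theta\big[\|x\|^21\{x\tp\beta>y\}\big]
\le2q\omega\int_Je\Pr(\bar x\tp\beta>e)\,de+2n\|\mu_\theta\|^2
\le\omega\|\beta\|^2+8n\|\theta\|^2.
\]
Thus (A2) holds with $\sigma^2=20M_0^2$.

\medskip\noindent
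\emph{Step 2: a message leaves many signs undetermined.}
Fix a block $b$. Let $\F_b$ be generated by its message, its side information and the seed, and let $i$ index its kink rows. Let $\mathcal E\in\F_b$ be the event that the block has no shift row, has at least $K/2$ kink rows, and satisfies $\sum_{i\ne j}(a_i\tp a_j)^{2h}\le1/4$.

The first requirement has probability at least $1/2$. The second fails with probability at most $4/K$. Since $\E(a_i\tp a_j)^{2h}\le(2h/k_0)^h$, the third fails with probability at most $4K^2(2h/k_0)^h$. This tends to zero as $p\to\infty$, because $h>4A$. Hence $\Pr(\mathcal E)\ge1/3$ for $p\ge p_0$.

The joint law of the block and the seed, restricted to $\mathcal E$, does not depend on $\theta$. The same is therefore true on $\mathcal E$ of the residuals $\varepsilon_i=\zeta_i-\E(\zeta_i\mid\F_b)$. Condition on the side information and the seed. The signs are then independent and uniform, so their mutual informations with the message add up to at most $mp\ln2$. By Pinsker's inequality, the expected square of the posterior mean of a sign is at most twice its mutual information. On $\mathcal E$, the conditional expectation of $\sum_i\|\varepsilon_i\|^2$ is thus at least $K/2-2mp\ln2/q\ge K/4$. It follows that
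\begin{equation}\label{eq:info}
\E\Big(1_{\mathcal E}\sum_i\|\varepsilon_i\|^2\Big)\ge K/12.
\end{equation}

Let $S_b$ be the sum of $g(\theta;z)$ over the block. On $\mathcal E$,
\[
S_b-\E_\theta(S_b\mid\F_b)=\Psi(\theta),\qquad\text{where}\quad
\Psi(\theta)=\sum_i\omega e_i1\{a_i\tp\theta>e_i\}\,\varepsilon_i.
\]
Define $Q(\theta)=\E\{1_{\mathcal E}\|\Psi(\theta)\|^2\}$ for all $\theta\in\R^q$. A conditional variance is at most a conditional second moment, so
\begin{equation}\label{eq:Qup}
Q(\theta)\le\E\sum_i\omega^2e_i^21\{a_i\tp\theta>e_i\}\le n\omega\|\theta\|^2/2.
\end{equation}

\medskip\noindent
\emph{Step 3: the signs matter at every scale.}
Define a distribution $\nu_0$ on $\R^q$ as follows. Choose $l$ uniformly from $\{0,\dots,L-1\}$. Declare each group active independently with probability $4^{-l}$. Give the coordinates of the active groups independent $N(0,4^l\tau^2)$ values, and set the others to zero. Given $l$, we have $\E\|\theta\|^2=1/n$ and
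\begin{equation}\label{eq:four}
\E\|\theta\|^4\le n^{-2}(1+3\cdot4^l/G)\le4/n^2.
\end{equation}

Fix an outcome in $\mathcal E$. Given $l$, the vector $\Psi(\theta)$ is a sum of independent contributions from the groups. The total variance of each is at least $4^{-l}$ times its total variance given that the group is active. With $\gamma\sim N(0,I_q)$, this shows that
\[
\E_{\nu_0}(\|\Psi\|^2\mid l)\ge4^{-l}\tr\Cov_\gamma\Psi(2^l\tau\gamma).
\]
The component of degree $h$ in the Hermite expansion of $1\{a\tp\gamma>r\}$ is $\chi(r)\mathrm{He}_h(a\tp\gamma)/\sqrt{h!}$. The functions $\mathrm{He}_h(a_i\tp\gamma)/\sqrt{h!}$ have Gram matrix $((a_i\tp a_j)^h)_{ij}$, which is at least $I/2$ on $\mathcal E$. Hence
\[
\E_{\nu_0}(\|\Psi\|^2\mid l)\ge\frac{4^{-l}}2\sum_i\chi\Big(\frac{e_i}{2^l\tau}\Big)^2\omega^2e_i^2\|\varepsilon_i\|^2.
\]
For each $i$ there is an $l$ with $e_i/(2^l\tau)\in[r_0,2r_0)$, and for this $l$ we have $4^{-l}e_i^2\ge\tau^2$. Averaging over $l$ and using \eqref{eq:info} gives
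\[
\int Q\,d\nu_0\ge\frac{\chi_0^2\omega^2\tau^2K}{24L}=2c_1\omega.
\]
By \eqref{eq:Qup} and \eqref{eq:four}, the complement of $\mathcal T$ contributes at most $2\omega/M_0^2=c_1\omega$ to this integral. Let $\nu$ be $\nu_0$ conditioned on $\mathcal T$. Then $\int Q\,d\nu\ge c_1\omega$.

This holds for every block. Define
\[
\Delta_B(\theta)=\frac1N\sum_{b=1}^B\E_\theta\big\|H_\theta^{-1}\{S_b-\E_\theta(S_b\mid\F_b)\}\big\|^2\le\tr V_\theta\le\sigma^2.
\]
Since $H_\theta\preceq2I$, there is $c>0$ depending only on $A$ such that
\begin{equation}\label{eq:Delta}
\int\Delta_B\,d\nu\ge\frac{c_1\omega}{4n}\ge c\sigma^2\frac dm.
\end{equation}

\medskip\noindent
\emph{Step 4: proof of \eqref{eq:low1}.}
Let $\F$ be generated by all the $\F_b$. The blocks are independent given the seed. Hence $\E_\theta(S_b\mid\F)=\E_\theta(S_b\mid\F_b)$, and the residuals of different blocks are orthogonal. Thus $\Delta_B(\theta)$ is the least mean squared error with which an $\F$-measurable vector can predict $N^{-1/2}H_\theta^{-1}\sum_bS_b$.

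The loss is strongly convex, so the first remainder in \eqref{eq:bah} tends to zero in $L^2$ and has $L^2$ norm at most $2\sigma$. Since $T_B$ is $\F$-measurable,
\[
N\E_\theta\|T_B-\bfull\|^2\ge\Delta_B(\theta)-o(1),
\]
where the $o(1)$ term is bounded uniformly in $\theta$. Dominated convergence and \eqref{eq:Delta} prove \eqref{eq:low1}.

\medskip\noindent
\emph{Step 5: proof of \eqref{eq:low2}.}
We use the argument behind the van Trees inequality \citep{GL}; see \citet{BHO} for its use under communication constraints. Fix $\theta$ and omit it from $H$, $\Sigma$ and $V$. Under $P_{\theta,t}$, the risk at $\theta+v$ minus the risk at $\theta$ is $t\tp\Sigma v+\{1+O(\|t\|)\}R(v)$. By convexity and (A3),
\begin{equation}\label{eq:tilt}
\beta^*_{\theta,t}=\theta-H^{-1}\Sigma t+o(\|t\|).
\end{equation}

On $\F$, the likelihood ratio of $t$ against zero is $\prod_bL_b(t)$, where
\[
L_b(t)=\E_\theta\Big[\prod_{i\in\text{block }b}\{1+t\tp g(\theta;z_i)\}\,\Big|\,\F_b\Big].
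\]
Each $L_b$ is a polynomial whose coefficients are bounded uniformly over all rules, because $n$ is fixed and the score is bounded. Hence $L_b(t)=1+O(\|t\|)$ and $\nabla\log L_b(t)=\E_\theta(S_b\mid\F_b)+O(\|t\|)$. Under $P_{\theta,t}$ and given the seed, these block scores are independent and centered.

Draw $v$ from $\phi_M(v)=M^{-p}\phi(v/M)$, where $\phi$ is a smooth density supported in the unit ball with finite Fisher information. Then draw the data from $P_{\theta,v/\sqrt N}$. We may assume that $T_B$ is square integrable, since otherwise its risk is infinite. Put
\[
Z=\sqrt N(T_B-\theta)+H^{-1}\Sigma v,\qquad
Y=H^{-1}\nabla_v\log\Big\{\phi_M(v)\prod_bL_b(v/\sqrt N)\Big\}.
\]
Integration by parts in $v$ gives $\E Z\tp Y=-\tr V$. The expansions of $L_b$ give
\[
\E\|Y\|^2\le\tr V-\Delta_B(\theta)+C_\phi M^{-2}+o(1),
\]
where $C_\phi$ depends only on $\phi$. Therefore
\[
\E\|Z\|^2\ge-2\E Z\tp Y-\E\|Y\|^2\ge\tr V+\Delta_B(\theta)-C_\phi M^{-2}-o(1).
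\]
By \eqref{eq:tilt}, the integrand in \eqref{eq:low2} is at least $\Delta_B(\theta)-C_\phi M^{-2}-o(1)$. The integrand is also at least $-\sigma^2$, so the $o(1)$ term may be taken to be at most $2\sigma^2$. Dominated convergence and \eqref{eq:Delta} prove \eqref{eq:low2}.

\medskip\noindent
\emph{Step 6: proof of (c).}
The pilot $\bp=0$ satisfies $\|\bp-\theta\|\le\rho$, so Remark~\ref{rem:pilot} applies. For a kink row, $g(0;z)=0$, and $s(z)$ depends only on $\|x\|=\sqrt2\,\omega e$ and $y=\omega e^2$. The center can therefore compute all the weights from the side information and the seed. A block only has to send the signs of the kink rows that it keeps, which takes at most $mq\le mp$ bits. The bound follows from Theorem~\ref{thm:3}(b) by dominated convergence, with \eqref{eq:mse} and its unweighted analogue giving the domination.
\end{proof}

\end{document}
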